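# FIXED CONFIDENCE RANKING AND SELECTION UNDER UNKNOWN INPUT SENSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Ranking and Selection (R&S) with streaming input data, the designs are simulated under the current estimate of the input parameter. Sequential Elimination procedures for this protocol need a Lipschitz constant for the dependence of performance on that parameter. We determine the price of not having one. We assume Gaussian data and outputs with known covariances, a known bound on curvature but none on slope, and procedures that observe only the data and the outputs. Let $\alpha$ be the error probability, $\ell=\ln(1/\alpha)$, and $\Delta$ the standardized performance gap. As $\alpha\to0$ with $\Delta$ and the number of designs fixed, the optimal expected number of stages is asymptotic to $\ell^2/(2\Delta^2\ln\ell)$ when the parameter has fixed dimension $d$. It is asymptotic to $32\ell^3/(27\Delta^2\ln^2\ell)$ when $d/\ell\to\infty$, and also in every dimension when decisions are based on the outputs alone. For all other $d$ we find the optimum up to absolute constants. Two explicit procedures attain these bounds.

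## 1 INTRODUCTION

A simulation driven by estimated input distributions has two sources of error: input uncertainty (IU) from finite real-world data, and stochastic uncertainty (SU) from finitely many replications. Classical fixed confidence R&S controls only SU (Bechhofer 1954; Kim and Nelson 2001). Wu and Zhou (2019) introduced a formulation in which the two are reduced together. At each stage new data arrive, the input parameter is re-estimated, and every design is simulated under the new estimate.

Their procedure, SE-IU, combines Sequential Elimination (Even-Dar et al. 2006) with a moving average estimator that discards the oldest outputs. Its confidence bounds contain Lipschitz constants, which convert error in the parameter into error in performance. Given global Lipschitz constants, it stops after $O(\ln(1/\alpha))$ stages on average. Wu and Zhou note that these constants are hard to obtain and suggest substituting estimates, which their guarantee does not cover. The same is true of the extension by Wu et al. (2024). Gonzalez-Hodar and Song (2025) use a metamodel and obtain an approximate guarantee, while Wang and Zhou (2025) study a fixed budget.

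The protocol itself suggests a way around the problem. The parameter estimate keeps moving, so the outputs already reveal something about how performance responds to it. *Can this movement replace the Lipschitz constant, and at what cost?* We answer the question in a Gaussian model with known covariances and bounded curvature, as $\alpha\to0$. Write $\ell=\ln(1/\alpha)$, and let $d$ be the dimension of the parameter.

- *Fixed dimension.* The Lipschitz constant can be dropped, but the cost rises from order $\ell$ to order $\ell^2/\ln\ell$. Regressing the outputs on the successive estimates attains the optimal constant.
- *High dimension.* When $d\gg\ell$, the cost is of order $\ell^3/\ln^2\ell$, and looking at the input data brings no first-order benefit. An optimal procedure keeps the moving average estimator and bounds the slope from the outputs that this estimator discards.
- *In between.* The cost is of order $\ell^2/\ln\ell$ until $d$ reaches $\ln\ell$. It then grows linearly in $d$ until $d$ reaches $\ell$, and saturates.

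General optimality results for sequential testing and best-arm identification give sample sizes of the form $\ell$ divided by an information rate (Garivier and Kaufmann 2016; Agrawal et al. 2026; Degenne and Serré 2026). Here the rate per stage is zero, so bounds of that form cannot identify the order of growth. To our knowledge, the rates above have not been obtained before.

Several ingredients are borrowed. Logarithmic growth of slope information along converging iterates goes back to Lai and Robbins (1979). Song and Nelson (2019) estimate the effect of inputs by regression. Reading an unknown scale from a sample path is the idea of standardized time series (Schruben 1983), and Reiß (2011) uses spectral coordinates to do so under observation noise. Maximizing over a confidence set for a nuisance parameter follows Berger and Boos (1994). Pairwise elimination under IU is from Wu et al. (2024).

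## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

There are $K\ge2$ designs with performance vector $H(\theta)\in\mathbb R^K$, $\theta\in\mathbb R^d$. The input data $D_1,D_2,\dots$ are i.i.d. normal with unknown mean $\theta^c$ and a known nonsingular covariance, which we take to be $I_d$ after a change of coordinates. Stage $n$ has two steps.

(i) Observe $D_n$ and compute $\hat\theta_n=n^{-1}\sum_{r\le n}D_r$.

(ii) Observe an output vector $X_n$, equal to $H(\hat\theta_n)$ plus independent $\mathcal N(0,\Gamma)$ noise.

The matrix $\Gamma$ is known and nonsingular. It need not be diagonal. Let $\delta_{ij}=H_i-H_j$ and $\sigma_{ij}^2=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$. We write $|\cdot|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$.

**Assumption 1.** *$H$ is twice continuously differentiable, and there is a known matrix $A\succeq0$ such that $-A\preceq\nabla^2(a^\top H)\preceq A$ whenever $a^\top\Gamma a=1$.*

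An *instance* is a pair $(\theta^c,H)$ satisfying Assumption 1. In particular, every affine $H$ is allowed. For an instance with a unique best design $b$, define

$$M:=\operatorname{tr}A,\qquad B:=\max_{a^\top\Gamma a=1}|\nabla(a^\top H)(\theta^c)|,\qquad \Delta:=\min_{i\ne b}\frac{\delta_{bi}(\theta^c)}{\sigma_{bi}}.$$

Neither $B$ nor $\Delta$ is known to the user.

A procedure consists of a stopping time $\tau$ and a selection $\hat b$, both based on $(D_n,X_n)_{n\ge1}$ and possibly randomized. It is *valid* if, on every instance, the probability that it stops and selects a design that is not best is at most $\alpha$. It is *output-only* if $\tau$ and $\hat b$ depend on the observations only through $(X_n)$. Given its constants, SE-IU is output-only.

### 2.2 The Optimal Number of Stages

For a given instance, let $T(\alpha)$ be the infimum of $\mathbb E[\tau]$ over valid procedures. Let $T^{\rm out}(\alpha)$ be the infimum over valid output-only procedures.

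Throughout, $\alpha\to0$ with $K$ and $\Delta>0$ fixed and with $M$ and $B$ bounded. The instance and its dimension may otherwise vary with $\alpha$. Put

$$n_{\rm low}:=\frac{\ell^2}{2\Delta^2\ln\ell},\qquad n_{\rm high}:=\frac{32\,\ell^3}{27\,\Delta^2\ln^2\ell},\qquad n_d:=\frac{\ell^2}{\Delta^2\ln\ell}\Big(1+\frac{\min(d,\ell)}{\ln\ell}\Big).$$

**Theorem 1** *Let Assumption 1 hold. In the regime just described:*

*(i) If $d$ is fixed, then $T(\alpha)\sim n_{\rm low}$.*

*(ii) If $d/\ell\to\infty$, then $T(\alpha)\sim n_{\rm high}$. For arbitrary $d$, $T^{\rm out}(\alpha)\sim n_{\rm high}$.*

*(iii) For arbitrary $d$ and all sufficiently small $\alpha$, the ratio $T(\alpha)/n_d$ lies between two positive absolute constants.*

The upper bounds are Theorems 2 and 3, whose procedures know neither $B$ nor $\Delta$. The lower bounds are Theorem 4. Three remarks help to interpret the result.

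1. The leading terms do not involve the input covariance, the true slope, or the curvature. They are paid even when $H$ is constant, because the user cannot cheaply rule out a steep $H$.

2. No method of estimating a Lipschitz constant from these observations can be valid with $O(\ell)$ stages. Indeed, apply (i) at level $\exp(-C\sqrt{\ell\ln\ell})$ with $C$ large. A procedure with $\mathbb E[\tau]=O(\ell)$ on one instance must then have error probability above this level on some instance.

3. The lower bounds rely on the protocol. They do not cover procedures that simulate at other parameter values or inspect the variates inside a replication, as likelihood ratio gradient estimators do. Also, a known limit on the number of input variates per replication bounds the slope, by the Cramér–Rao inequality. Without such a limit every affine instance can occur: apply $H$ to the average of sufficiently many variates and add independent noise.

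Below, $C_0,C_1,\dots$ are absolute constants. The symbol $C$ denotes constants that may depend on $K$, $\Delta$ and the bounds on $M$ and $B$, and $C_\varepsilon$ may also depend on $\varepsilon$. None depends on $d$, $n$ or $\alpha$.

## 3 PROCEDURE DESIGN

### 3.1 The Spectrum of the Running Estimate

Each coordinate of $(\hat\theta_r-\theta^c)_{m<r\le n}$ is Gaussian with covariance matrix

$$G_{m,n}:=\big(1/\max(r,r')\big)_{m<r,r'\le n}.$$

It follows that the differences $\hat\theta_r-\hat\theta_{r+1}$, $r<n$, are independent $\mathcal N(0,I_d/(r(r+1)))$ vectors, and that they are independent of $(\hat\theta_r)_{r\ge n}$. Hardy's inequality gives $\|G_{m,n}\|\le4$.

Let $J$ denote the projection that subtracts from a vector the mean of its entries. Define the increasing, 1-Lipschitz functions

$$\phi_1(x)=\ln(1+x),\qquad\phi_2(x)=\frac x{1+x},\qquad\phi_3=\phi_1-\phi_2,\qquad x\ge0,$$

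and set $(\kappa_1,\kappa_2,\kappa_3)=(1,\frac12,\frac12)$. The next lemma is a Weyl law, proved by classical Dirichlet–Neumann bracketing. We need it uniformly in $s$.

**Lemma 1** *Let $0\le m\le n-2$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of either $G_{m,n}$ or $JG_{m,n}J$. Put $N(s)=\#\{k:s^2\lambda_k\ge1\}$ and $L(s)=\ln^+(n/\max(m,s,1))$. For each $\varepsilon>0$ there is a $C_\varepsilon$, depending only on $\varepsilon$, such that for all $n\ge C_\varepsilon$, $s\ge0$ and $j=1,2,3$,*

$$\Big|N(s)-\frac{sL(s)}\pi\Big|\le(\varepsilon s+C_\varepsilon)\ln n,\qquad\Big|\sum_k\phi_j(s^2\lambda_k)-\kappa_jsL(s)\Big|\le(\varepsilon s+C_\varepsilon)\ln n.\tag{1}$$

*Proof.* Consider the quadratic form

$$\mathcal L(u)=\sum_{r=m+1}^{n-1}r(r+1)(u_r-u_{r+1})^2 .$$

By independence of the differences, $G_{m,n}^{-1}$ is the matrix of $\mathcal L(u)+nu_n^2$. Likewise, the positive eigenvalues of $JG_{m,n}J$ are the reciprocals of those of $\mathcal L$. In both cases, $N(s)$ is therefore within one of the number of eigenvalues of $\mathcal L$ in $[0,s^2]$. By monotonicity, it suffices to prove the first bound for $s\ge1$.

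Take $\varepsilon<1/2$. Set $a_0=\min(n,\max(m,\lceil s/\varepsilon\rceil))$, and set $a_{j+1}=\min(n,\lceil(1+\varepsilon)a_j\rceil)$ until $n$ is reached. This gives $O_\varepsilon(\ln n)$ blocks $(a_j,a_{j+1}]$ of sizes $p_j$. Each satisfies $s\le\varepsilon a_j$ and $a_{j+1}\le(1+2\varepsilon)a_j$. At most $\lceil s/\varepsilon\rceil$ indices are left over in $(m,a_0]$.

For an upper bound on the count, keep only the terms of $\mathcal L$ that lie within a block, and lower their weights to $a_j^2$. Block $j$ then has eigenvalues $4a_j^2\sin^2(\pi k/(2p_j))$, $0\le k<p_j$. At most $1+(1+\varepsilon)sp_j/(\pi a_j)$ of them lie in $[0,s^2]$.

For a lower bound, restrict $\mathcal L$ to vectors that vanish on the leftover indices and at every $a_j$. Raise the weights for $a_j\le r<a_{j+1}$ to $a_{j+1}^2$, adding the term $r=m$ with $u_m=0$ if necessary. Block $j$ then has eigenvalues $4a_{j+1}^2\sin^2(\pi k/(2p_j))$, $1\le k<p_j$. At least $sp_j/(\pi a_{j+1})-1$ of them lie in $[0,s^2]$.

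Both $\sum p_j/a_j$ and $\sum p_j/a_{j+1}$ equal $(1+O(\varepsilon))\ln(n/a_0)$, and $\ln(n/a_0)=L(s)+O_\varepsilon(1)$. Errors of size $O_\varepsilon(s)$ are below $\varepsilon s\ln n$ for large $n$. The min–max principle gives the first bound after rescaling $\varepsilon$.

For $s\le1$, the second bound follows from $\sum\phi_j(s^2\lambda_k)\le s^2(1+\ln n)$. For $s>1$, let $\psi_j(u)=-\frac{d}{du}\phi_j(u^{-2})$. Since $\lambda_1\le4$,

$$\sum_k\phi_j(s^2\lambda_k)=\int_{1/(2s)}^\infty N(su)\,\psi_j(u)\,du .$$

Direct computation gives $0\le u\psi_j(u)\le2/(1+u^2)$ and $\int_0^\infty u\psi_j(u)\,du=\pi\kappa_j$. Insert the first bound and use $|L(su)-L(s)|\le|\ln u|$. The total error is

$$O(\varepsilon s\ln n)+O(s+\ln n)+C_\varepsilon\phi_j(4s^2)\ln n .$$

Since $\phi_j(4s^2)=o(s)$, this has the required form. ∎

For $m=0$ and large $n$, Lemma 1 has three consequences:

$$\sum_k\phi_1(s^2\lambda_k)\le C_0s\ln n\quad(s\ge0),\qquad\lambda_k\le C_0\Big(\frac{\ln n}k\Big)^2,\tag{2}$$

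$$\lambda_k\ge\Big(\frac{\ln n}{60k}\Big)^2\qquad\text{for }C_0\ln n\le k\le n^{3/4}.\tag{3}$$

For (2), use (1) together with the trace bound when $s\le1$, and note that $k\le N(\lambda_k^{-1/2})$ with $\lambda_k^{-1/2}\ge1/2$. For (3), take $\varepsilon=1/50$ and $s=60k/\ln n$. Then $L(s)\ge\frac14\ln n$, so $N(s)\ge3k-C_\varepsilon\ln n\ge k$.

We also use two standard Gaussian inequalities (Davidson and Szarek 2001). If $z$ is a standard normal vector and $S$ is a matrix, then

$$\mathbb P\{|Sz|>\|S\|_F+\|S\|\sqrt{2x}\}\le e^{-x}.\tag{4}$$

If a $p\times p'$ matrix with $p\ge p'$ has i.i.d. standard normal entries, then with probability at least $1-2e^{-x^2/2}$,

$$\text{all its singular values are within }\sqrt{p'}+x\text{ of }\sqrt p.\tag{5}$$

### 3.2 Pairwise Elimination

Fix a pair $(i,j)$ and let $f=\delta_{ij}/\sigma_{ij}$. Write

$$Y_r:=\frac{X_{r,i}-X_{r,j}}{\sigma_{ij}}=f(\hat\theta_r)+\zeta_r=f(\theta^c)+\mu_r+\zeta_r,$$

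where the $\zeta_r$ are i.i.d. standard normal and independent of the data. By Assumption 1, the remainder of a first-order expansion of $f$ between $\theta$ and $\theta'$ is at most $\frac12\|\theta-\theta'\|_A^2$ in absolute value. By (4),

$$\mathbb P\{\|\hat\theta_r-\theta^c\|_A^2>6Mx/r\}\le e^{-x},\qquad x\ge1.\tag{6}$$

Take $x=3\ln n$, and bound the linear part of $\mu_r$ by a normal tail. With probability at least $1-Cn^{-2}$, for all $r\le n$,

$$\|\hat\theta_r-\theta^c\|_A^2\le\frac{C\ln n}r,\qquad|\mu_r|\le\frac{C\ln n}{\sqrt r},\qquad\text{and hence }|\mu|\le C\ln^{3/2}n.\tag{7}$$

Here $\mu=(\mu_1,\dots,\mu_n)$. Also $\mathbb E\mu_r^2\le2B^2/r+2M^2/r^2$, so $\mathbb E|\mu|^2=O(\ln n)$.

Let $t=t_n\ge1$ solve $(n+1+t)e^{-t}=\alpha/(K^2n^2)$. For $n\ge\ell$ we have $\ell\le t\le\ell+C\ln n$. Both procedures supply, for each pair, an estimate $\hat f_n$ and a radius $c_n\in(0,\infty]$ such that

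$$\mathbb P\{|\hat f_n-f(\theta^c)|>c_n\}\le(n+1+t)e^{-t}.\tag{8}$$

Exchanging $i$ and $j$ negates $\hat f_n$ and preserves $c_n$. At stage $n$, design $j$ is eliminated if $\hat f_n>c_n$ for some pair $(i,j)$. As in SE-IU, all designs continue to be simulated and compared. We stop when at most one design survives and select it, choosing arbitrarily if none is left.

By (8) and a union bound over unordered pairs and stages, all intervals cover with probability at least $1-\alpha$. On that event no best design is eliminated, so the procedure is valid. Moreover, $\tau\le n$ whenever $\hat f_n>c_n$ holds for all pairs $(b,i)$ at stage $n$.

### 3.3 The SE-R Procedure

The first procedure bounds the slope by regression. Let $U$ be the $n\times d$ matrix with rows $(\hat\theta_r-\theta^c)^\top$. The centered matrix $JU$ is observable.

**Procedure: SE-R** (stage $n$, for each pair; set $c_n=\infty$ if $n\le d$)

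- **Step 1.** Let $\hat f_n$ and $\bar\theta$ be the averages of $Y_r$ and $\hat\theta_r$ over $r\le n$. Let $\Pi$ be the orthogonal projection onto the column space of $JU$, and let $\lambda$ be the smallest eigenvalue of $U^\top JU$.
- **Step 2.** Set $\rho_r=\frac12\|\hat\theta_r-\bar\theta\|_A^2$, $q=\sqrt{2d+1}+\sqrt{2t}$, and $s=|\Pi Y|+|\rho|+\sqrt n\,|\bar\theta-\hat\theta_n|$.
- **Step 3.** Eliminate as in Section 3.2, with
$$c_n=\frac{(s+\sqrt2\,q)^2}{4\sqrt{n\lambda}}+\frac{q+|\rho|}{\sqrt n}+\frac{M(s+q)^2}{2n}.$$

**Theorem 2** *Let Assumption 1 hold. SE-R is valid for every $\alpha\in(0,1)$. If $d\le\ell$, then $\mathbb E[\tau]\le C_1n_d$ for sufficiently small $\alpha$. If $d$ is fixed, then $\mathbb E[\tau]\le(1+o(1))n_{\rm low}$.*

*Proof. Validity.* Let $\chi_1=|\Pi\zeta|$ and $\chi_2=\sqrt n|\hat\theta_n-\theta^c|$, and let $\bar\zeta$ be the mean of $\zeta_1,\dots,\zeta_n$. The range of $\Pi$ has dimension $d$ almost surely and is orthogonal to the constant vectors. Conditioning on the data shows that $\chi_1^2+n\bar\zeta^2+\chi_2^2$ is chi-square with $2d+1$ degrees of freedom. By (4), it is at most $q^2$ with probability at least $1-e^{-t}$. We work on this event.

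Let $g=\nabla f(\bar\theta)$. Then $Y=f(\bar\theta)\mathbf 1+JUg+R+\zeta$ with $|R_r|\le\rho_r$. Hence

$$\sqrt\lambda\,|g|\le|JUg|\le|\Pi Y|+|\rho|+\chi_1,\qquad\sqrt n\,|\bar\theta-\theta^c|\le\sqrt n\,|\bar\theta-\hat\theta_n|+\chi_2 .$$

The two right-hand sides sum to at most $s+\sqrt2q$, so their product is at most $(s+\sqrt2q)^2/4$. Since $A\preceq MI_d$,

$$|\hat f_n-f(\theta^c)|\le|\bar\zeta|+\frac{|\rho|}{\sqrt n}+|g|\,|\bar\theta-\theta^c|+\frac M2|\bar\theta-\theta^c|^2\le c_n .$$

This proves (8).

*Running time.* Let $d\le\ell$ and $n\ge\ell^{3/2}$. All $o(1)$ terms are uniform in such $n$.

On the event (7), we have $\|\bar\theta-\theta^c\|_A^2\le C\ln n/n$, so $|\rho|\le C\ln n$. Also $|\Pi Y|\le|\mu|+\chi_1$. The coordinates of $\bar\theta-\hat\theta_n$ are independent and centered, with variance $\mathbf 1^\top G_{0,n}\mathbf 1/n^2-1/n\le1/n$. By (4) and (7), with probability at least $1-Cn^{-2}$,

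$$s\le2\sqrt d+C\ln^{3/2}n,\qquad\hat f_n\ge f(\theta^c)-o(1).\tag{9}$$

Next, $U^\top JU=\sum_k\lambda_kz_kz_k^\top$, where the $\lambda_k$ belong to $JG_{0,n}J$ and the $z_k$ are i.i.d. $\mathcal N(0,I_d)$. Keep only the first $k=\lceil\max(C_0,64)(d+\ln n)\rceil$ terms. Applying (5) with $x=\sqrt k/4$ and then (3), we obtain

$$\lambda\ge\frac{k\lambda_k}4\ge\frac{\ln^2n}{C_2(d+\ln n)}$$

with probability at least $1-2n^{-2}$. Together with (9), this gives

$$c_n\le C_3\,\frac{\ell\sqrt{d+\ln n}}{\sqrt n\,\ln n}+o(1).$$

The first term decreases in $n$. For small $\alpha$, it is at most $\Delta/2$ when $n\ge n_2:=\lceil16C_3^2n_d\rceil$. Thus $\mathbb P\{\tau>n\}\le Cn^{-2}$ for $n\ge n_2$, and $\mathbb E[\tau]\le n_2+o(1)$.

Now fix $d$ and $\varepsilon>0$, and take $n=n_1:=\lceil(1+\varepsilon)n_{\rm low}\rceil$. We have $\sum\lambda_k=\ln n+O(1)$ and $\sum\lambda_k^2\le4\sum\lambda_k$. Chebyshev's inequality gives $U^\top JU/\ln n\to I_d$ in probability, so $\lambda=(2+o_P(1))\ln\ell$. By (9), $(s+\sqrt2q)^2=(4+o_P(1))\ell$. Hence $c_{n_1}\to\Delta/\sqrt{1+\varepsilon}$ in probability, and $\mathbb P\{\tau>n_1\}\to0$. Since $n_2=O(n_1)$,

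$$\mathbb E[\tau]\le n_1+n_2\,\mathbb P\{\tau>n_1\}+o(1)=(1+o(1))n_1 .$$

As $\varepsilon$ is arbitrary, the proof is complete. ∎

### 3.4 The SE-D Procedure

The second procedure uses the moving average estimator of Wu and Zhou (2019), with the discarded fraction $\eta$ tending to one. A steep response would make the discarded outputs wander, so their failure to wander is evidence that the slope is small. After linearization, that evidence is independent of the moving average, which lets the two share one error budget.

**Procedure: SE-D** (stage $n$, for each pair)

- **Step 1.** Set $m=\lceil n^{1/3}\ln n\rceil$, $\eta=1-1/\ln n$, and $n_\eta=\lfloor\eta n\rfloor$. If $n<3$ or $n_\eta<m+2$, set $c_n=\infty$ and skip the remaining steps. Let $\hat f_n$ be the average of $Y_r$ over $n_\eta<r\le n$.
- **Step 2.** Let $\lambda_k$ and $o_k$ be the positive eigenvalues and corresponding orthonormal eigenvectors of $JG_{m,n_\eta}J$. Compute the contrasts $\xi_k=o_k^\top(Y_r)_{m<r\le n_\eta}$.
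- **Step 3.** With $\rho=3Mt/\sqrt m$, define for $\beta\ge0$
$$\mathcal E(\beta)=\frac12\sum_k\phi_1(\beta^2\lambda_k)-\frac12\Big[\Big(\sum_k\phi_2(\beta^2\lambda_k)\,\xi_k^2\Big)^{1/2}+\rho\Big]^2,\qquad v(\beta)=\frac{\beta^2}{n_\eta}+\frac1{n-n_\eta}.$$
- **Step 4.** Eliminate as in Section 3.2, with
$$c_n=\frac{3Mt}{n_\eta}+\sup_{\beta\ge0}\Big\{2v(\beta)\big[t-\mathcal E(\min(\beta,n^{1/3}))\big]_+\Big\}^{1/2}.$$

SE-D is output-only and does not use $d$. When $M=0$, the quantity $\mathcal E(\beta)$ is the log-likelihood ratio of slope zero against slope $\beta$, based on the contrasts.

**Theorem 3** *Let Assumption 1 hold. SE-D is valid for every $\alpha\in(0,1)$. For arbitrary $d$, it satisfies $\mathbb E[\tau]\le(1+o(1))n_{\rm high}$.*

*Proof. Validity.* Let $\beta_0=|\nabla f(\theta^c)|$ and $\beta_1=\min(\beta_0,n^{1/3})$. Define $\hat f^0$ and $\xi_k^0$ in the same way as $\hat f_n$ and $\xi_k$, but from the linearized outputs

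$$Y_r^0=f(\theta^c)+\nabla f(\theta^c)^\top(\hat\theta_r-\theta^c)+\zeta_r .$$

The $\xi_k^0$ are independent $\mathcal N(0,1+\beta_0^2\lambda_k)$ variables. Because $o_k\perp\mathbf 1$, they depend only on the differences $\hat\theta_r-\hat\theta_{r+1}$ with $r<n_\eta$ and on the $\zeta_r$ with $r\le n_\eta$. They are therefore independent of $\hat f^0$, which is normal with mean $f(\theta^c)$ and variance at most $v(\beta_0)$. Put

$$E_1=\frac{(\hat f^0-f(\theta^c))^2}{2v(\beta_0)},\qquad E_2=\frac12\sum_k\big[\phi_1(\beta_1^2\lambda_k)-\phi_2(\beta_1^2\lambda_k)(\xi_k^0)^2\big].$$

The normal tail bound gives $\mathbb P\{E_1>x\}\le e^{-x}$ for $x\ge0$. Since $\beta_1\le\beta_0$,

$$\mathbb E\,e^{E_2}=\prod_k\Big(\frac{1+\beta_1^2\lambda_k}{1+\phi_2(\beta_1^2\lambda_k)(1+\beta_0^2\lambda_k)}\Big)^{1/2}\le1 .$$

So $E_1$ and $E_2$ are independent, and each is stochastically dominated by a unit exponential. It follows that $\mathbb P\{E_1+E_2>t\}\le(1+t)e^{-t}$.

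By (6), except with probability $ne^{-t}$, we have $|Y_r-Y_r^0|\le3Mt/r$ for all $r\le n$. In that case $|\hat f_n-\hat f^0|\le3Mt/n_\eta$ and $|\xi-\xi^0|\le\rho$. Since $\phi_2\le1$, the triangle inequality gives $\mathcal E(\beta_1)\le E_2$. Outside the two exceptional events we thus have $E_1\le t-\mathcal E(\beta_1)$. Taking $\beta=\beta_0$ in Step 4 proves (8).

*Running time.* Fix a small $\varepsilon>0$ and let $n\ge n_{\rm high}$. All $o(1)$ terms are uniform in such $n$. We have $t/m=o(1)$, and therefore $\rho^2=o(t)$.

Let $\zeta'_k=o_k^\top(\zeta_r)_{m<r\le n_\eta}$. These variables are i.i.d. standard normal. With probability at least $1-Cn^{-2}$, the following hold together: the bounds (7); the bound $\hat f_n\ge f(\theta^c)-o(1)$; and, by (4),

$$\sum_{j\le k}\zeta_j'^2\le(1+\varepsilon)k+C_\varepsilon\ln n\qquad\text{for every }k .$$

We work on this event. The weights $\phi_2(\beta^2\lambda_k)$ lie in $[0,1]$ and decrease in $k$. Summation by parts gives, for all $\beta$ at once,

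$$\sum_k\phi_2(\beta^2\lambda_k)\zeta_k'^2\le(1+\varepsilon)\sum_k\phi_2(\beta^2\lambda_k)+C_\varepsilon\ln n .$$

Now use $|\xi-\zeta'|\le|\mu|\le C\ln^{3/2}n$ and $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. This yields

$$\mathcal E(\beta)\ge\frac12\sum_k\phi_1(\beta^2\lambda_k)-\frac{(1+\varepsilon)^2}2\sum_k\phi_2(\beta^2\lambda_k)-C_\varepsilon(\ln^3n+\rho^2).$$

For $\beta\le n^{1/3}$, Lemma 1 applies with $L(\beta)=\ln(n_\eta/m)=(\frac23-o(1))\ln n$. Consequently, for small $\alpha$ and all such $\beta$,

$$t-\mathcal E(\beta)\le t'-\kappa\beta,\qquad t':=(1+\varepsilon)\ell+C_\varepsilon\ln^3n,\qquad\kappa:=\Big(\frac16-C_4\varepsilon\Big)\ln n .$$

For small $\alpha$ we also have $t'/\kappa\le n^{1/3}$, so only $\beta\le t'/\kappa$ contributes to the supremum in Step 4. Since $\max_{\beta\ge0}\beta^2(t'-\kappa\beta)=4t'^3/(27\kappa^2)$,

$$c_n\le\Big(\frac{8t'^3}{27\kappa^2n_\eta}+\frac{2t'}{n-n_\eta}\Big)^{1/2}+o(1)\le(1+C_5\varepsilon)\,\Delta\sqrt{\frac{n_{\rm high}}n}+o(1).$$

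The last step uses $\ln n\ge(3-o(1))\ln\ell$, $n_\eta\sim n$, and $n-n_\eta\ge n/\ln n$.

Given $\varepsilon_0>0$, choose $\varepsilon$ with $(1+C_5\varepsilon)^2<1+\varepsilon_0$. Then $\mathbb P\{\tau>n\}\le Cn^{-2}$ for all $n\ge(1+\varepsilon_0)n_{\rm high}$, once $\alpha$ is small. Summing over $n$ proves the claim. ∎

## 4 LOWER BOUNDS

**Theorem 4** *Let Assumption 1 hold. For arbitrary $d$ and sufficiently small $\alpha$,*

$$T(\alpha)\ge(1-o(1))n_{\rm low},\qquad T(\alpha)\ge\frac{\ell^2\min(d,\ell)}{C_6\,\Delta^2\ln^2\ell},\qquad T^{\rm out}(\alpha)\ge(1-o(1))n_{\rm high}.$$

*If $d/\ell\to\infty$, then also $T(\alpha)\ge(1-o(1))n_{\rm high}$.*

Theorem 1 follows from Theorems 2–4. For the upper bound in part (iii), use SE-R when $d\le\ell$ and SE-D otherwise. The rest of this section proves Theorem 4.

### 4.1 Change of Measure

Translate the parameter so that $\theta^c=0$. Let the pair $(b,i)$ attain $\Delta$, and put $a=(e_b-e_i)/\sigma_{bi}$, where the $e_j$ are coordinate vectors. For this pair, write $\tilde Y=Y-\Delta\mathbf 1=\mu+\zeta$ and $W=U^\top U$.

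Let $\mathbb P$ be the true law. Let $\mathbb P_0$ be the law with the same parameter and the constant response $H(0)$. Fix $\Delta'>\Delta$. For $y\in\mathbb R^d\setminus\{0\}$, let $\mathbb Q_y$ be the law of the affine instance with

$$\text{parameter }\ \frac{\Delta'y}{|y|^2}\qquad\text{and response }\ \theta\mapsto H(0)-(y^\top\theta)\,\Gamma a .$$

Under $\mathbb Q_y$, the standardized advantage of $b$ over $i$ is $\Delta-\Delta'<0$, so $b$ is not best. On the first $n$ stages,

$$\frac{d\mathbb Q_y}{d\mathbb P_0}=\Psi(y)\exp\Big(-y^\top U^\top\tilde Y-\frac12y^\top Wy\Big),\qquad\Psi(y):=\exp\Big(\frac{n\Delta'y^\top\hat\theta_n}{|y|^2}-\frac{n\Delta'^2}{2|y|^2}\Big).\tag{10}$$

For a prior $\nu$ on $y$, let $\Lambda$ be the average of (10) over $\nu$.

**Lemma 2** *Fix $\varepsilon>0$ and let $2\le n\le\ell^4$. If a procedure errs with probability at most $\alpha$ under $\mathbb P$ and under every $\mathbb Q_y$, then*

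$$\mathbb P\{\tau\le n\}\le\mathbb P\{\ln\Lambda<-(1-\varepsilon)\ell\}+o(1),$$

*uniformly over such procedures.*

*Proof.* Let $F=\{\tau\le n,\ \hat b=b,\ \ln\Lambda\ge-(1-\varepsilon)\ell\}$. Then

$$\mathbb P_0(F)\le e^{(1-\varepsilon)\ell}\int\mathbb Q_y(F)\,\nu(dy)\le e^{-\varepsilon\ell}.$$

The data have the same law under $\mathbb P$ and $\mathbb P_0$. On the first $n$ stages, therefore,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac12\sum_{r\le n}\mathbb E\|H(\hat\theta_r)-H(0)\|_{\Gamma^{-1}}^2=O(\ln n).$$

To see the last equality, apply the bound on $\mathbb E\mu_r^2$ from Section 3.2 to each of the $K$ coordinates of $\Gamma^{-1/2}H$.

The data processing inequality gives $\mathbb P(F)\ln(1/\mathbb P_0(F))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$. Hence $\mathbb P(F)=O(\ln\ell/\ell)$. Finally, $\mathbb P\{\tau\le n,\hat b\ne b\}\le\alpha$. ∎

Each lower bound will follow from Lemma 2 and $\mathbb E[\tau]\ge n\,\mathbb P\{\tau>n\}$. From now on, $\lambda_k$ denotes the eigenvalues of $G_{0,n}$. Thus $W=\sum_k\lambda_kz_kz_k^\top$ with i.i.d. $\mathcal N(0,I_d)$ vectors $z_k$.

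### 4.2 Low and Moderate Dimensions

Fix a number $\omega>0$. Let $y=\beta u$, where $\beta^4=n\Delta'^2/\omega$ and $u$ has a symmetric distribution $\nu'$ on unit vectors. Average (10) over $\pm u$ and use $\cosh\ge1$ to remove the terms that are odd in $u$. This gives

$$\Lambda\ge\nu'\{u:u^\top Wu\le\omega\}\,\exp(-\Delta'\sqrt{n\omega}).\tag{11}$$

*The first bound.* Take $u=\pm e_1$, $\omega=(1+\varepsilon)\ln n$, and $n=\lfloor c\,n_{\rm low}\rfloor$ for a fixed $c<1$. The entry $W_{11}$ has mean $\ln n+O(1)$ and variance $O(\ln n)$, so $W_{11}\le\omega$ with probability tending to one. Moreover,

$$\Delta'\sqrt{n\omega}\sim\frac{\Delta'}{\Delta}\sqrt{c(1+\varepsilon)}\;\ell .$$

Choose $\varepsilon$ and $\Delta'-\Delta$ small enough that the coefficient of $\ell$ is below $1-\varepsilon$. Lemma 2 gives $\mathbb P\{\tau\le n\}\to0$. Now let $c\uparrow1$.

*The second bound.* Let $k=\min(d,\lfloor\ell\rfloor)$, and let $u$ be uniform on the unit sphere of the first $k$ coordinates. Write $U_k$ for the first $k$ columns of $U$, and put

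$$W_k=U_k^\top U_k,\qquad\gamma=\frac k{(8C_0\ln n)^2},\qquad\Phi=\ln\det(I_k+\gamma W_k)=\ln\det(I_n+\gamma U_kU_k^\top).$$

Concavity of $\ln\det$ and (2) give $\mathbb E\Phi\le\ln\det(I_n+\gamma kG_{0,n})\le k/8$. So $\Phi\le k/4$ with probability at least $1/2$.

Fix data for which $\Phi\le k/4$, and draw $g\sim\mathcal N(0,(I_k+\gamma W_k)^{-1})$. Since $\phi_2\le\phi_1$, we have

$$\mathbb E[\gamma g^\top W_kg]\le\Phi\le k/4,\qquad\mathbb E|g|^2=k-\mathbb E[\gamma g^\top W_kg]\ge3k/4 .$$

The Paley–Zygmund inequality, with $\mathbb E|g|^4\le3(\mathbb E|g|^2)^2$, shows that $|g|^2\ge3k/16$ with probability at least $3/16$. Markov's inequality shows that $\gamma g^\top W_kg>4k$ with probability at most $1/16$. With $\omega=64/(3\gamma)$, the cone $\{g:g^\top W_kg\le\omega|g|^2\}$ therefore has probability at least $1/8$.

The standard normal density is at least $e^{-\Phi/2}$ times the density of $g$, and a standard normal vector has a uniform direction. Hence

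$$\nu'\{u^\top Wu\le\omega\}\ge e^{-k/8}/8 .$$

Take $\Delta'=2\Delta$ and $n=\lfloor c\,\ell^2k/(\Delta^2\ln^2\ell)\rfloor$. Since $\ln n\le4\ln\ell$, a small absolute constant $c$ ensures $\Delta'\sqrt{n\omega}\le\ell/4$. By (11), $\ln\Lambda\ge-\ell/2$ with probability at least $1/2$. Lemma 2 then gives $\mathbb E[\tau]\ge n/3$ for small $\alpha$.

### 4.3 High Dimension and Output-Only Procedures

Suppose that $d/\ell\to\infty$. Fix $c<1$ and set

$$n=\lfloor c\,n_{\rm high}\rfloor,\qquad\beta=\frac{4\ell}{3\ln\ell},\qquad\gamma=\frac{\beta^2}d,\qquad\nu=\mathcal N(0,\gamma I_d).$$

Let $x_k$ be the eigenvalues of $\gamma W$. Put $S=(\gamma^{-1}I_d+W)^{-1}$ and $\tilde\nu=\mathcal N(-SU^\top\tilde Y,S)$. Completing the square in (10) gives

$$\ln\Lambda=-\frac12\sum_k\phi_1(x_k)+\frac12\tilde Y^\top USU^\top\tilde Y+\ln\int\Psi\,d\tilde\nu.\tag{12}$$

We bound these terms under $\mathbb P$.

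*The eigenvalues.* Choose integers $k_0$ with $k_0/\ell\to\infty$ and $k_0=o(\min(d,n))$. Split $W=W'+W''$ into the terms with $k\le k_0$ and those with $k>k_0$. By (2),

$$\mathbb E[\gamma\operatorname{tr}W'']=\beta^2\sum_{k>k_0}\lambda_k=O(\ell^2/k_0)=o(\ell).$$

By (5), with probability tending to one, the matrix with columns $z_1,\dots,z_{k_0}$ has norm at most $\sqrt d+2\sqrt{k_0}$. In that case the $k$th eigenvalue of $\gamma W'$ is at most $\beta'^2\lambda_k$, where $\beta'=\beta(1+2\sqrt{k_0/d})\sim\beta$.

Adding $\gamma W''$ can only increase the ordered eigenvalues, and the increases sum to $\gamma\operatorname{tr}W''$. The $\phi_j$ are increasing and 1-Lipschitz. Lemma 1, with $L(\beta')\sim2\ln\ell$, therefore gives

$$\sum_k\phi_j(x_k)\le\Big(\frac43+o_P(1)\Big)\ell,\qquad j=2,3.\tag{13}$$

*The quadratic term.* The nonzero eigenvalues of $USU^\top$ are the nonzero values of $\phi_2(x_k)$, and they are at most one. Since $\zeta$ is independent of $U$, Chebyshev's inequality and (13) give

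$$\zeta^\top USU^\top\zeta=\sum_k\phi_2(x_k)+O_P(\sqrt\ell).$$

Also $|\mu|^2=O_P(\ln\ell)$. By the Cauchy–Schwarz inequality,

$$\tilde Y^\top USU^\top\tilde Y\ge\sum_k\phi_2(x_k)-o_P(\ell).\tag{14}$$

*The integral.* Under $\tilde\nu$, the mean of $|y|^2$ is at least

$$\operatorname{tr}S=\gamma\Big(d-\sum_k\phi_2(x_k)\Big)=(1-o_P(1))\beta^2 .$$

Its variance is at most $4\|S\|\le4\beta^2/d$ times its mean. Next,

$$\int(y^\top\hat\theta_n)^2\,d\tilde\nu=\hat\theta_n^\top S\hat\theta_n+\big((US\hat\theta_n)^\top(\mu+\zeta)\big)^2 .$$

Here $|US\hat\theta_n|^2\le\hat\theta_n^\top S\hat\theta_n\le\gamma|\hat\theta_n|^2$, and the last quantity has expectation $\beta^2/n=O(1/\ell)$. The vector $US\hat\theta_n$ is independent of $\zeta$, so the displayed integral is $O_P(\ln\ell/\ell)$.

Thus, for each $\varepsilon\in(0,1)$ and with probability tending to one, $\tilde\nu$ gives mass at least $1/2$ to the set

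$$\{y:\ |y|^2\ge(1-\varepsilon)\beta^2,\ |y^\top\hat\theta_n|\le\varepsilon\}.$$

On this set, $\ln\Psi\ge-n(\Delta'^2+2\varepsilon\Delta')/(2(1-\varepsilon)\beta^2)$. Since $n/(2\beta^2)\sim c\ell/(3\Delta^2)$ and $\varepsilon$ is arbitrary,

$$\ln\int\Psi\,d\tilde\nu\ge-\Big(\frac{c\,\Delta'^2}{3\Delta^2}+o_P(1)\Big)\ell.\tag{15}$$

Substituting (14) and (15) into (12), and using (13) for $\phi_3=\phi_1-\phi_2$, we obtain

$$\ln\Lambda\ge-\Big(\frac23+\frac{c\,\Delta'^2}{3\Delta^2}+o_P(1)\Big)\ell .$$

Choose $\Delta'>\Delta$ with $c\Delta'^2<\Delta^2$. Lemma 2 gives $\mathbb P\{\tau\le n\}\to0$. Letting $c\uparrow1$ proves that $T(\alpha)\ge(1-o(1))n_{\rm high}$.

*Output-only procedures.* Let $d$ be arbitrary, and consider a valid output-only procedure. Append $\lceil\ell^2\rceil$ coordinates to the parameter on which $H$ does not depend. This changes neither the law of the outputs nor $M$, $B$ and $\Delta$.

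In the enlarged model, the outputs under $\mathbb Q_y$ depend on the data only through $y^\top\hat\theta_r-\Delta'$. This process has the same law as $|y|$ times one coordinate of the estimation error. The outputs therefore have the same law as in an affine instance of the original dimension in which $b$ is not best. So the procedure satisfies the hypothesis of Lemma 2 in the enlarged model, and the preceding argument applies. This completes the proof of Theorem 4. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

In the Gaussian model with bounded curvature, the movement of the input estimate can replace a Lipschitz constant while preserving an exact selection guarantee. The number of stages is then necessarily superlinear in $\ln(1/\alpha)$. We found its leading constant in fixed dimension, in high dimension, and for output-only procedures, and its order in every dimension. The analysis also gives the old outputs a role: they are of little use for estimating performance, but they carry nearly all the evidence about its sensitivity.

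Three questions remain. The leading constant is not determined when $d\to\infty$ with $d=O(\ell)$. Unknown covariances and non-Gaussian data require further work, particularly for SE-D, whose validity uses the exact law of the contrasts. Finally, the optimality statements are asymptotic, and we make no claim about the efficiency of either procedure at conventional confidence levels.

## REFERENCES

- Agrawal, S., A. Ram, and A. Ramdas. 2026. "On Stopping Times of Power-one Sequential Tests: Tight Lower and Upper Bounds". arXiv:2504.19952.
- Bechhofer, R. E. 1954. "A Single-sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *The Annals of Mathematical Statistics* 25(1):16–39.
- Berger, R. L., and D. D. Boos. 1994. "P Values Maximized over a Confidence Set for the Nuisance Parameter". *Journal of the American Statistical Association* 89(427):1012–1016.
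- Davidson, K. R., and S. J. Szarek. 2001. "Local Operator Theory, Random Matrices and Banach Spaces". In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366. Amsterdam: North-Holland.
- Degenne, R., and G. Serré. 2026. "The Optimal Rates of Sequential Testing and Bandit Identification". arXiv:2612.05673.
- Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.
- Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Proceedings of the 29th Conference on Learning Theory*, 998–1027.
- Gonzalez-Hodar, J., and E. Song. 2025. "General-purpose Ranking and Selection for Stochastic Simulation with Streaming Input Data". In *Proceedings of the 2025 Winter Simulation Conference*.
- Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.
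- Lai, T. L., and H. Robbins. 1979. "Adaptive Design and Stochastic Approximation". *The Annals of Statistics* 7(6):1196–1221.
- Reiß, M. 2011. "Asymptotic Equivalence for Inference on the Volatility from Noisy Observations". *The Annals of Statistics* 39(2):772–802.
- Schruben, L. 1983. "Confidence Interval Estimation Using Standardized Time Series". *Operations Research* 31(6):1090–1108.
- Song, E., and B. L. Nelson. 2019. "Input-output Uncertainty Comparisons for Discrete Optimization via Simulation". *Operations Research* 67(2):562–576.
- Wang, Y., and E. Zhou. 2025. "Ranking and Selection with Simultaneous Input Data Collection". arXiv:2503.11773.
- Wu, D., Y. Wang, and E. Zhou. 2024. "Data-driven Ranking and Selection under Input Uncertainty". *Operations Research* 72(2):781–795.
- Wu, D., and E. Zhou. 2019. "Fixed Confidence Ranking and Selection under Input Uncertainty". In *Proceedings of the 2019 Winter Simulation Conference*.
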